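# The Blind Spot of Optimism: CascadeHybrid Can Trail Its Greedy Benchmark for a Whole Box of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

CascadeHybrid learns a relevant and diverse list of $K$ out of $L$ items from clicks. Its target is the greedy list that one would build if the user's preferences were known, but its regret bound only promises a fraction, at most $1-1/e$, of the optimal reward. We ask whether it matches the greedy list for typical users, and show that it need not. For large $K$ and $L\ge K^3$, we construct a catalog with one relevance feature and two topics on which CascadeHybrid, tuned as its theory prescribes, has linear regret against the greedy list. This holds for **every** user in $[1/8,1/4]^3$ and every horizon between $K^5$ and $L^{\Omega(K)}$. With $K+3$ topics and a box of users of inverse polynomial width, it collects only a $1-1/e+\varepsilon$ fraction of the greedy list's clicks over exponentially long horizons, and this factor is tight. In contrast, on any catalog with bounded features, a sampling algorithm has regret $\tilde O(D\sqrt{Kn})$ against the greedy list, with $D$ features and $n$ steps. Its guarantee holds for all but a $\nu$ fraction of a given box of users, and its running time is polynomial in the problem size and $1/\nu$.

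## 1 Introduction

Diversified rankings are usually built greedily, because the best list is hard to compute. An online learner does not know the user's preferences, so it runs the greedy procedure on upper confidence bounds (UCBs). Li, Feng and de Rijke [8] follow this design in CascadeHybrid and adopt the offline greedy list as their benchmark. Their theorem bounds a weaker quantity, the regret against a fraction $\eta\le 1-1/e$ of the optimal reward. When the greedy list is nearly optimal, this allows the learner to lose more than a third of the benchmark's clicks.

One obstacle to a stronger theorem is known. If the user's parameters lie next to a tie between two items, the learner cannot tell which item the benchmark picks [6, 9, 14]. This obstacle appears to require a finely tuned user. One may therefore hope that CascadeHybrid matches the benchmark for most users after polynomially many steps.

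We show that this hope is false, by combining two effects. First, topic coverage lets the top of the list steer every user exponentially close to the same tie. Second, a UCB cannot select an item whose features lie almost midway between those of two other items. The benchmark selects exactly such an item at the tie.

We make three contributions:

1. We construct a catalog with three unknown parameters on which CascadeHybrid has linear regret against the benchmark, for every user in a box of constant size and up to horizons exponential in $K$ (Theorem 1).
2. With more topics and a narrower box, we show that the loss can be as large as the guarantee of [8] permits (Theorem 2).
3. We show that a polynomial-time sampling algorithm attains the rate of [8] against the unscaled benchmark, for most users in a box and on any catalog with bounded features (Theorem 3).

The lower bounds concern large $K$ and adversarially designed catalogs. They need no complexity assumption.

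Section 2 recalls the model. Section 3 presents the constructions, and Section 4 analyzes them. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

### 2.1 Cascade hybrid bandits

A *catalog* consists of $L$ items. Item $a$ has topic coverage $x_a\in[0,1]^d$ and relevance features $z_a\in\mathbb R^m$. Put $D=m+d$. Below a set $S$ of higher ranked items, the uncovered part of topic $j$ is $\rho_j=\prod_{b\in S}(1-x_b(j))$, and item $a$ has the feature vector
$$\phi_a=(x_a(1)\rho_1,\dots,x_a(d)\rho_d,\ z_a).$$
Throughout, $\|\phi_a\|_2^2\le D$.

A *user* is a vector $w=(\theta,\beta)\in\mathbb R^d\times\mathbb R^m$ with $\|w\|_2\le1$ for which all attraction probabilities $\alpha=\phi_a^\top w$ lie in $[0,1]$. The user examines a list $\mathcal R$ of $K$ distinct items from the top, clicks each examined item with its attraction probability, and stops at the first click. The expected reward is
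$$r(\mathcal R,w)=1-\prod_{k=1}^K(1-\alpha_k).$$

The *greedy benchmark* $\tilde{\mathcal R}(w)$ fills each position with an available item of largest attraction probability.

### 2.2 CascadeHybrid

Let $O_t=I+\sum\phi\phi^\top$, summed over the items examined before step $t$. Let $\hat w_t=O_t^{-1}\sum\phi$, summed over those that were clicked. CascadeHybrid, which [8] presents in an equivalent block form, fills each position of its list $\mathcal R_t$ with an available item that maximizes
$$\mu_t(\phi)=\phi^\top\hat w_t+\gamma\|\phi\|_{O_t^{-1}}.$$
Theorem 1 of [8] requires
$$\gamma\ge\sqrt{D\log(1+nK/D)+2\log n}+\|w\|_2. \tag{1}$$
For the smallest such $\gamma$, it bounds the $n$-step regret against $\eta\max_{\mathcal R}r(\mathcal R,w)$ by $\tilde O(D\sqrt{Kn})$. Here $\eta=(1-\frac1e)\max\{\frac1K,1-\frac{K-1}2\alpha_{\max}\}$, and $\alpha_{\max}$ is the largest attraction probability.

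### 2.3 Confidence bounds

We use two published inequalities. Click noise is $\frac12$-sub-Gaussian. Hence Theorem 2 of [1] gives, under any policy and with probability at least $1-\nu$, for all $t$,
$$\|\hat w_t-w\|_{O_t}\le\tfrac12\sqrt{\log\det O_t+2\log(1/\nu)}+\|w\|_2. \tag{2}$$

The second is Theorem 1 of [3]. Let $X_i\in\mathbb R^D$ be predictable with $\|X_i\|_2\le1$. Let $\epsilon_i\in[-1,1]$ be martingale differences with conditional variances $\sigma_i^2$. For $\lambda>0$, put $H_k=\lambda I+\sum_{i\le k}\sigma_i^2X_iX_i^\top$. With probability at least $1-\nu$, for all $k$,
$$\Big\|\sum_{i\le k}\epsilon_iX_i\Big\|_{H_k^{-1}}\le\frac{\sqrt\lambda}2+\frac2{\sqrt\lambda}\log\frac{2^D\sqrt{\det(H_k/\lambda)}}{\nu}. \tag{3}$$

Call $\gamma\ge1$ *valid* if, with probability at least $1-1/n$, we have $\|\hat w_t-w\|_{O_t}\le\gamma$ for all $t\le n$. The trace of $O_{n+1}$ is at most $D(1+nK)$, so
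$$\log\det O_{n+1}\le D\log(1+nK). \tag{4}$$
If $n\ge D^2$, then $1+nK\le(1+nK/D)^2$. In that case (2) and (4) show that every $\gamma$ satisfying (1) is valid.

## 3 Construction

### 3.1 Problem formulation

We study the regret against the benchmark itself, called the *greedy regret* [9]:
$$G(n,w)=n\,r(\tilde{\mathcal R}(w),w)-\mathbb E\sum_{t=1}^n r(\mathcal R_t,w).$$
Steps in which the learner beats the benchmark count in its favor.

In both catalogs, $L\ge2K^2$ and $q=\lfloor L/K^2\rfloor$. A *copy* of an item is a distinct item with the same features.

### 3.2 Funnel items

Given $h\in(0,1)$ and an integer $\ell\ge1$, let
$$\delta=q^{-\ell},\qquad U=\{2hjq^{-i}:\ 1\le i\le\ell,\ j\in\mathbb Z,\ |j|\le q\}\subset[-2h,2h].$$
For each $u\in U$ we include $K$ copies of a *funnel item* $\mathsf F_u$ with
$$1-x(1)=e^{-h-u/2},\qquad 1-x(2)=e^{-h+u/2}.$$
Its other features do not depend on $u$. There are at most $K\ell(2q+1)$ funnel items.

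Let $s_j$ be the remaining weight $\theta_j\rho_j$ of topic $j$, multiplied by a positive scale common to all topics. Put $\sigma=\sqrt{s_1s_2}$ and $y=\log(s_1/s_2)$. Picking $\mathsf F_u$ maps $(\sigma,y)$ to $(e^{-h}\sigma,\,y-u)$. Its gain on the first two topics is
$$x(1)s_1+x(2)s_2=s_1+s_2-2e^{-h}\sigma\cosh\frac{y-u}2. \tag{5}$$
Thus the best funnel item is the one with $u$ closest to $y$. Successive greedy picks erase successive digits of $y$, whatever the user.

### 3.3 A catalog with three parameters

Let $m=1$, $d=2$, $h=9/K$, $\ell=\lfloor1/h\rfloor$ and $N=\lfloor1/(2h)\rfloor$. The users form the box $\Omega_1=[1/8,1/4]^3$.

Set $s_j=16\theta_j\rho_j/\beta$. Initially $s_1,s_2\in[8,32]$ and $|y|\le\log2$. Each item has an *offset* $\zeta$ and relevance $z=h(2+\zeta)/16$. Its attraction probability is
$$\alpha=\frac{\beta h}{16}(2+v),\qquad v=\zeta+\frac{x(1)s_1+x(2)s_2}{h}. \tag{6}$$
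We call $v$ its *score*.

| Item | Copies | Coverage $x$ | Offset $\zeta$ | Score $v$ |
|---|---|---|---|---|
| $\mathsf F_u$ | $K$ each | Section 3.2 | $-2$ | by (5) |
| $\mathsf A$ | $N$ | $(h,0)$ | $0$ | $s_1$ |
| $\mathsf C$ | $N$ | $(0,h)$ | $0$ | $s_2$ |
| $\mathsf B$ | $K$ | $(h/2,h/2)$ | $\delta$ | $(s_1+s_2)/2+\delta$ |
| $\mathsf E$ | all remaining | $(0,h/2)$ | $1/2$ | $(1+s_2)/2$ |

For large $K$ there are at least $K$ copies of $\mathsf E$. All features are nonnegative, $\|\phi\|_2\le3h$, and $\alpha\le h$.

The benchmark will use $\mathsf B$ while the two topics are balanced, and save $\mathsf A$ for later. CascadeHybrid will spend $\mathsf A$ and $\mathsf C$ first.

### 3.4 A catalog with many topics

Fix $\varepsilon\in(0,1/e)$. Let $d=K+3$, $m=1$, $h=K^{-2}$ and $\ell=\lfloor\varepsilon K/20\rfloor$. All relevance features are zero.

Topics 1 and 2 have nominal weight $3/2$, and topic 3 has nominal weight $5\ell$. The other $K$ topics are the *main topics* and have nominal weight $1$. The box $\Omega_2$ consists of the users for which $\beta\in[0,1/2]$ and each $K^2\theta_j$ lies between its nominal weight and $1+h$ times that weight.

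Here $s_j=K^2\theta_j\rho_j$, and the score of an item is $K^2\alpha=\sum_jx(j)s_j$. The items are as follows.

- Each funnel item also covers topic 3 with probability $1/\ell$.
- One item $\mathsf A$ covers topic 1 fully, and one item $\mathsf C$ covers topic 2 fully.
- One item $\mathsf B$ covers each of topics 1 and 2 with probability $1/2+\delta$.
- For $i\le K$, item $\mathsf T_i$ covers the $i$-th main topic fully. Item $\mathsf T_1$ also covers topic 1 with probability $1/4$.
- The remaining items, at least $K$ of them for large $K$, are copies of $\mathsf W$. It covers every main topic with probability $\kappa=\frac1K(1+\frac1{2K})$.

### 3.5 A sampling algorithm

For comparison, consider the following algorithm for an arbitrary catalog. Its inputs are a box $\Omega$ of users, the horizon $n$, and $\nu\in(0,1)$. Let $J=\lceil3n/\nu\rceil$ and $f(w)=r(\tilde{\mathcal R}(w),w)$, with ties broken by item index. In each step:

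1. Draw $J$ independent samples from the posterior under the uniform prior on $\Omega$, each with total variation error at most $J^{-2}$.
2. Display $\tilde{\mathcal R}(w')$, where $w'$ is a sample with the largest value of $f$.

## 4 Analysis

### 4.1 Performance bounds

Theorems 1 and 2 hold however the benchmark and CascadeHybrid break ties.

**Theorem 1.** *There are absolute constants $c_1,c_2,K_0>0$ with the following property. Let $K\ge K_0$ and $L\ge2K^2$, and take the catalog of Section 3.3. Suppose that either*

*(a) $\gamma$ satisfies (1) and $n\le q^{K/40}$, or*

*(b) $\gamma\ge1$ and $n\le e^{K/400}$.*

*Then, for every $w\in[1/8,1/4]^3$, CascadeHybrid satisfies*
$$G(n,w)\ge c_1n-c_2K^4\gamma^2\log(1+nK).$$

For the smallest $\gamma$ in (1), the regret is therefore linear whenever $K^5\le n\le q^{K/40}$. If $L\ge K^3$, the upper limit is $L^{\Omega(K)}$. This is a fixed power of the number of possible lists, although only three parameters are unknown. Case (b) covers $\gamma=1$, the value used in the experiments of [8].

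**Theorem 2.** *For every $\varepsilon\in(0,1/e)$ there is $K_\varepsilon$ with the following property. Let $K\ge K_\varepsilon$ and $L\ge2K^2$, and take the catalog of Section 3.4. If $\gamma$ satisfies (1) and $n\le q^{\varepsilon K/80}$, then for every $w\in\Omega_2$, CascadeHybrid satisfies*
$$\mathbb E\sum_{t=1}^nr(\mathcal R_t,w)\le\Big(1-\frac1e+\varepsilon\Big)\,n\,r(\tilde{\mathcal R}(w),w)+O\big(K^6\gamma^2\log(1+nK)\big).$$
*Moreover, $r(\tilde{\mathcal R}(w),w)\ge1/(2K)$.*

For the smallest $\gamma$, the last term is negligible once $n\ge K^9$. On this catalog $\alpha_{\max}=O(K^{-2})$, so $\eta=1-1/e-O(1/K)$. Theorem 2 thus meets the guarantee of [8]. Over these horizons, the factor $1-1/e$ cannot be raised even if the optimum is replaced by the greedy list and the user is drawn at random from $\Omega_2$.

**Theorem 3.** *Take any catalog with $\|\phi\|_2^2\le D$ and any box $\Omega$ of users. For all $w$ outside a set of at most a $\nu$ fraction of the volume of $\Omega$, the algorithm of Section 3.5 satisfies*
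$$G(n,w)=O\big(D\sqrt{Kn}\,\log(2nK/\nu)\big).$$
*It uses $\mathrm{poly}(L,D,n,1/\nu)$ operations on real numbers.*

The bound in Theorem 3 is an upper bound only, since $G$ can be negative. The theorem applies to both of our catalogs. It also shows that no other catalog can make the sampling algorithm fail on a whole box in the way that CascadeHybrid does.

### 4.2 Three lemmas

The first lemma describes the funnel. Let $y_0$ be the initial value of $y$.

**Lemma 1.** *A funnel item picked by the benchmark never increases $|y|$. If the benchmark's first $\lfloor|y_0|/(2h)\rfloor+\ell$ picks are funnel items, then $|y|\le h\delta$ after these picks.*

*Proof.* By (5), such a pick replaces $|y|$ by the distance from $y$ to $U$. The first claim follows from $0\in U$. While $|y|\ge2h$, each pick lowers $|y|$ by $2h$, so $|y|<2h$ after $\lfloor|y_0|/(2h)\rfloor$ picks. If $|y|\le2hq^{-(i-1)}$ with $i\le\ell$, the distance from $y$ to $U$ is at most $hq^{-i}$. Apply this for $i=1,\dots,\ell$. ∎

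The second lemma is the blind spot. It holds for every click history.

**Lemma 2.** *Let $\gamma\ge1$ and $t\le n$. Suppose the first two coordinates of $\phi_{\mathsf A}$ and $\phi_{\mathsf C}$ are $(a,0)$ and $(0,c)$, with $a,c\ge b>0$. Suppose also that*
$$\Big\|\phi_{\mathsf B}-\frac{\phi_{\mathsf A}+\phi_{\mathsf C}}2\Big\|_2\le2\delta,\qquad\delta<\frac{b^4}{256D^5K^3n^3}.$$
*Then $\mu_t(\phi_{\mathsf B})<\max\{\mu_t(\phi_{\mathsf A}),\mu_t(\phi_{\mathsf C})\}$.*

*Proof.* Put $\Lambda=2nKD$. Then $I\preceq O_t\preceq\Lambda I$ and $\|\hat w_t\|_2\le n\sqrt D\le\Lambda$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product given by $O_t^{-1}$.

The Gram matrix of $\phi_{\mathsf A},\phi_{\mathsf C}$ dominates $\Lambda^{-1}\mathrm{diag}(a^2,c^2)$, so its determinant is at least $b^4/\Lambda^2$. Both vectors have norm at most $\sqrt D$. Therefore
$$|\phi_{\mathsf A}|+|\phi_{\mathsf C}|-|\phi_{\mathsf A}+\phi_{\mathsf C}|
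=\frac{2\big(|\phi_{\mathsf A}|^2|\phi_{\mathsf C}|^2-\langle\phi_{\mathsf A},\phi_{\mathsf C}\rangle^2\big)}{\big(|\phi_{\mathsf A}||\phi_{\mathsf C}|+\langle\phi_{\mathsf A},\phi_{\mathsf C}\rangle\big)\big(|\phi_{\mathsf A}|+|\phi_{\mathsf C}|+|\phi_{\mathsf A}+\phi_{\mathsf C}|\big)}
\ge\frac{b^4}{4D^{3/2}\Lambda^2}.$$
So the average of $\mu_t(\phi_{\mathsf A})$ and $\mu_t(\phi_{\mathsf C})$ exceeds the value of $\mu_t$ at the midpoint by at least $\gamma b^4/(8D^{3/2}\Lambda^2)$.

The function $\mu_t$ is $(\Lambda+\gamma)$-Lipschitz. Hence $\mu_t(\phi_{\mathsf B})$ exceeds the value at the midpoint by at most $4\delta\Lambda\gamma$. By the assumption on $\delta$, this is the smaller amount. ∎

Call a list *blind* if it never picks $\mathsf B$ while an $\mathsf A$ and a $\mathsf C$ are both available. Call it *$\xi$-greedy* if each pick has attraction probability within $\xi$ of the largest available one. The last lemma limits how often CascadeHybrid can escape a trap through estimation error.

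**Lemma 3.** *Let $\gamma$ be valid and $\xi\in(0,1]$. Suppose every list receives no click with probability at least $p_0$. Then the expected number of steps $t\le n$ in which $\mathcal R_t$ is not $\xi$-greedy is at most*
$$1+\frac{8\gamma^2D\log(1+nK)}{p_0\xi^2}.$$

*Proof.* In expectation, at most one step has $\|\hat w_t-w\|_{O_t}>\gamma$. In any other step, if $a$ is picked while $a'$ is available, then
$$\phi_{a'}^\top w\le\mu_t(\phi_{a'})\le\mu_t(\phi_a)\le\phi_a^\top w+2\gamma\|\phi_a\|_{O_t^{-1}}.$$
So a list that is not $\xi$-greedy contains an item with $\|\phi_a\|_{O_t^{-1}}>\xi/(2\gamma)$. With conditional probability at least $p_0$, the whole list is examined. Then $\log\det O_t$ grows by at least $\log(1+\xi^2/(4\gamma^2))\ge\xi^2/(8\gamma^2)$. It never decreases, so (4) completes the proof. ∎

### 4.3 Proof of Theorem 1

We begin with some notation. Constants in $O(\cdot)$ are absolute, and $K$ is large, so that $\delta\le h^2$. Call a list *near-greedy* if each pick has a score within $h/4$ of the best available score. The benchmark is near-greedy.

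The *value* of a run of consecutive picks is $h$ times the sum of their scores. By (6),
$$\text{value}=h\sum\zeta+(\text{decrease of }s_1+s_2). \tag{7}$$

Let $M=\max\{s_1,s_2\}$. Funnel items have $x(1)+x(2)\le2h$, and $\mathsf F_{\pm2h}$ covers one topic with probability $1-e^{-2h}\ge2h(1-h)$. Hence
$$2(1-h)M-2\le\max_uv(\mathsf F_u)\le2M-2. \tag{8}$$

**Step 1: all near-greedy lists start alike.** A near-greedy funnel pick made when $\sigma\ge1.1$ satisfies
$$|y_{\rm new}|\le\max\{|y|-h,\ 2h\}. \tag{9}$$
Indeed, the distance from $y$ to $U$ is at most $\max\{|y|-2h,h\}$. Suppose $|y-u|$ exceeds this distance by $g$. By (5) and the inequality $\cosh(a+b)\ge\cosh a+b^2/2$ for $a,b\ge0$, the pick loses at least $g^2/(4h)$ in score. So $g\le h$, which gives (9).

If $M\ge2+5h$, every other item has score at most $M+\delta<2(1-h)M-2-h/4$. By (8), a near-greedy list must then pick a funnel item. Let $\sigma_0\in[8,32]$ be the initial value of $\sigma$, and let $k_1$ be the least $k$ with $\sigma_0e^{-kh}<2+5h$. Since $M\ge\sigma$, the first $k_1$ picks are funnel items, and
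$$\log4-O(h)\le hk_1\le\log16+O(h).$$
By (9) and $|y_0|\le\log2$, these picks end with $|y|\le2h$ and $s_1,s_2=2+O(h)$. By (7), their value is the same in all near-greedy lists, up to $O(h)$.

Let $V(\mathcal R)$ be the value of the other $K-k_1$ picks. Define $\tau$ and $p$ by
$$h(K-k_1)=2\log2+\tau,\qquad p=e^{-\tau/2}.$$
Since $hK=9$, we have $4\le\tau\le9$.

**Step 2: the value of the benchmark.** We have $\frac12\log2+1<\log4$, so Lemma 1 gives $|y|\le h\delta$ after $k_1$ picks. This bound persists while only funnel items and $\mathsf B$ are picked, because $\mathsf B$ does not change $y$. During that time $|s_1-s_2|\le3h\delta<2\delta$. Hence $v(\mathsf B)>M$, and neither $\mathsf A$ nor $\mathsf C$ is picked.

By (8), a funnel pick now requires $M>2$. Each one multiplies $\sigma$ by $e^{-h}$, so there are only $O(1)$ more of them. Also,
$$v(\mathsf B)-v(\mathsf E)=(s_1-1)/2+\delta.$$
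So the benchmark continues with $\mathsf B$ until it picks its first $\mathsf E$, at a state with $s_1\le1-2\delta$, $s_2<1$ and $s_1,s_2=1-O(h)$. Reaching this state takes $(2\log2)/h+O(1)$ picks after the first $k_1$. Their value is $2+O(h)$.

From then on, $\mathsf E$ strictly beats $\mathsf C$ and all funnel items. It also strictly beats $\mathsf B$, unless $s_1=1-2\delta$. In that case no $\mathsf A$ has been used and the first $\mathsf E$ has made $s_2<s_1-2\delta$, so $\mathsf A$ strictly beats $\mathsf B$. Thus the last $\tau/h+O(1)$ picks are all $\mathsf A$ or $\mathsf E$.

These two items cover different topics. The benchmark therefore takes the largest terms of two fixed decreasing sequences of scores. It does at least as well as taking all $N$ copies of $\mathsf A$ and filling the rest with $\mathsf E$. By (7),
$$\begin{aligned}V(\tilde{\mathcal R})&\ge2+(1-e^{-1/2})+\tfrac12(\tau-\tfrac12)+\big(1-e^{-(\tau-1/2)/2}\big)-O(h)\\&=\tfrac{15}4-e^{-1/2}+\tfrac\tau2-e^{1/4}p-O(h).\end{aligned} \tag{10}$$

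**Step 3: a blind near-greedy list uses $N-O(1)$ copies of $\mathsf C$.** Consider its picks after the first $k_1$, for as long as both $\mathsf A$ and $\mathsf C$ are available. We show by induction that $|y|\le2h$ and $s_1,s_2\ge1.2$ throughout. One of $\mathsf A$ and $\mathsf C$ has score $M$, so:

- Item $\mathsf B$ is excluded by blindness. Item $\mathsf E$ is excluded because $v(\mathsf E)\le M-0.1$.
- Picking $\mathsf A$ requires $s_1\ge s_2-h/4$, and hence $y\ge-h/4$. It lowers $y$ by at most $1.5h$, so $|y|\le2h$ is preserved. The case of $\mathsf C$ is symmetric.
- A funnel pick preserves $|y|\le2h$ by (9). By (8) it requires $M\ge2-h/4$, so there are $O(1)$ such picks.

It follows that $s_j\ge(2-O(h))(1-h)^N\ge2e^{-1/2}-O(h)>1.2$, which closes the induction.

Since $K-k_1\ge5/h$ and $2N\le1/h$, one of $\mathsf A$ and $\mathsf C$ runs out. Up to that time, $y$ has changed by $O(h)$, and the funnel picks have contributed $O(h)$ to this change. So the numbers of copies of $\mathsf A$ and $\mathsf C$ used differ by $O(1)$.

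**Step 4: the value of a blind near-greedy list.** Let $u_j=-\sum\log(1-x(j))$, summed over its last $K-k_1$ picks. Then $u_j=\sum x(j)+O(h)$. For $s,\pi>0$, convexity gives
$$se^{-u}\ge\pi\big(1+\log(s/\pi)-u\big).$$
Apply this with $s=2+O(h)$, using $\pi=1$ for topic 1 and $\pi=p$ for topic 2. By (7),
$$V(\mathcal R)\le3-p-(1+p)\log2-\frac{p\tau}2+h\sum v^\circ+O(h),$$
where $v^\circ$ is the score of a pick evaluated at the fixed state $(s_1,s_2)=(1,p)$.

This score is $1$ for $\mathsf A$, $p$ for $\mathsf C$, and at most $(1+p)/2+\delta$ for every other item. By Step 3, the copies of $\mathsf A$ outnumber those of $\mathsf C$ by at most $O(1)$. Hence $h\sum v^\circ\le(2\log2+\tau)(1+p)/2+O(h)$, and
$$V(\mathcal R)\le3+\frac\tau2-p+O(h). \tag{11}$$
Subtract (11) from (10) and use $p\le e^{-2}$:
$$V(\tilde{\mathcal R})-V(\mathcal R)\ge\tfrac34-e^{-1/2}-(e^{1/4}-1)e^{-2}-O(h)\ge0.104-O(h).$$

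By Step 1 and (6), the sum $\sum_k\alpha_k$ is larger for the benchmark by at least $0.1\beta/16\ge1/1280$. Every list has $\sum_k\alpha_k\le9$ and $\prod_k(1-\alpha_k)=\exp(-\sum_k\alpha_k+O(h))$. So there is an absolute $c_1\in(0,1)$ such that every blind near-greedy list satisfies
$$r(\mathcal R,w)\le r(\tilde{\mathcal R}(w),w)-c_1. \tag{12}$$

**Step 5: the lists of CascadeHybrid.** We may assume $n\ge9$, since otherwise the theorem is trivial for large $c_2$. In case (a), $\gamma$ is then valid.

In case (b), apply (3) to the examined items, with $X_i=\phi_i/(3h)$, $\lambda=1/(9h)$ and $\nu=1/n$. Click variances are at most $h$, so the matrix $H_k$ at the start of step $t$ satisfies $H_k\preceq\lambda O_t$. Also $\det O_t\le(1+n)^3$. With probability at least $1-1/n$, for all $t\le n$,
$$\|\hat w_t-w\|_{O_t}\le\|w\|_2+\frac16+6h\log\big(8n(1+n)^{3/2}\big)\le\frac{\sqrt3}4+\frac16+\frac{135}{400}+O(h)<1.$$
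So $\gamma$ is valid in this case too.

In both cases $n\le q^{K/40}$, which gives $\delta n^3\le2^{-K/30}$. Since $\rho_j\ge e^{-2hK}=e^{-18}$, Lemma 2 applies at every position with $b=he^{-18}$. Hence every $\mathcal R_t$ is blind.

Finally, apply Lemma 3 with $\xi=\beta h^2/64$ and $p_0=e^{-10}$. In expectation, only $O(K^4\gamma^2\log(1+nK))$ lists are not near-greedy. Each of these has regret at least $-1$, and every other list has regret at least $c_1$ by (12). ∎

### 4.4 Proof of Theorem 2

Here $o(1)$ refers to $K\to\infty$, uniformly over $\Omega_2$ and $L$. Call a list *near-greedy* if each pick has a score within $1/(10K)$ of the best available score. Funnel items do not touch the main topics, and all funnel picks together multiply $s_1$ and $s_2$ by at least $e^{-2hK}=1-o(1)$.

Until the first non-funnel pick, the scores are $3/2+o(1)$ for $\mathsf A,\mathsf B,\mathsf C$, $11/8+o(1)$ for $\mathsf T_1$, and $1+o(1)$ for $\mathsf W$ and the other $\mathsf T_i$.

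**The benchmark.** During the first $\ell$ picks, funnel items have score at least $5(1-1/\ell)^{\ell-1}\ge5/e>1.8$. So these picks are funnel items. Since $|y_0|\le h$, Lemma 1 gives $|y|\le h\delta$ from then until the first non-funnel pick. That pick is $\mathsf B$, because its score exceeds those of $\mathsf A$ and $\mathsf C$ by at least
$$\delta(s_1+s_2)-|s_1-s_2|/2>0.$$
Now $\mathsf A$ and $\mathsf C$ have score $3/4+o(1)$, and $\mathsf T_1$ has score $19/16+o(1)$. The second non-funnel pick is therefore $\mathsf T_1$. After it, the score of $\mathsf W$ is at most $\kappa(K-1)(1+h)<1$.

As long as $\mathsf W$ has not been picked, some available $\mathsf T_i$ has score at least $1$. So $\mathsf W$ is never picked, and every pick has score at least $1$. Thus
$$r(\tilde{\mathcal R}(w),w)\ge1-(1-K^{-2})^K=(1-o(1))/K. \tag{13}$$

**Blind near-greedy lists.** The first non-funnel pick of such a list must be $\mathsf A$ or $\mathsf C$. The score of $\mathsf B$ then drops to $3/4+o(1)$, so the second non-funnel pick is the other one of $\mathsf A$ and $\mathsf C$. After that, $s_1=s_2=0$.

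Suppose that $j$ copies of $\mathsf W$ and no $\mathsf T_i$ have been picked. The score of $\mathsf W$ then exceeds that of every $\mathsf T_i$ by at least
$$\Big(\frac1{2K}-h\Big)(1-\kappa)^j>\frac1{10K},$$
because $(1-\kappa)^K=1/e+o(1)$. So no $\mathsf T_i$ is ever picked.

The reward is at most $\sum_k\alpha_k$, which is $K^{-2}$ times the total decrease of $\sum_js_j$. By (13), for large $K$,
$$r(\mathcal R,w)\le\frac{1+h}{K^2}\Big(3+5\ell+K\big(1-(1-\kappa)^K\big)\Big)\le\Big(1-\frac1e+\varepsilon\Big)r(\tilde{\mathcal R}(w),w). \tag{14}$$

**The lists of CascadeHybrid.** Every list has reward at most $\sum_j\theta_j=O(1/K)$. We may therefore assume $n\ge D^2$, and then $\gamma$ is valid.

While $\mathsf A,\mathsf B,\mathsf C$ are all available, only funnel items and $\mathsf T_1$ have touched topics 1 and 2, so $\rho_1,\rho_2\ge1/2$. Also $\delta n^3\le q^{1-\varepsilon K/80}$. Lemma 2 with $b=1/2$ shows that every $\mathcal R_t$ is blind.

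Apply Lemma 3 with $\xi=1/(10K^3)$ and $p_0=1/2$. In expectation, $O(K^7\gamma^2\log(1+nK))$ lists are not near-greedy, and each earns $O(1/K)$. All other lists satisfy (14). ∎

### 4.5 Proof of Theorem 3

We may assume $n\ge K$, since $G(n,w)\le n$. Let
$$Z=D\log(1+nK),\qquad\Gamma=1+\tfrac12\sqrt{Z+4\log(J+1)}.$$
Call step $t$ *good* if the selected sample satisfies $f(w')\ge f(w)$, and if $w$ and all samples lie within $\Gamma$ of $\hat w_t$ in the $O_t$-norm.

**Most users have few bad steps.** Draw $w$ uniformly from $\Omega$. Given the history, $w$ and $J$ exact posterior samples are independent and identically distributed. So $f(w)$ strictly exceeds all sampled values with probability at most $1/(J+1)$.

Each exact sample has the same joint law with the history as $w$. By (2), each of the $J+1$ vectors violates the norm bound with probability at most $(J+1)^{-2}$. Approximate sampling adds at most $1/J$. A step is therefore bad with probability at most $3/J\le\nu/n$. By Markov's inequality, for all but a $\nu$ fraction of users, the expected number of bad steps is at most $1$. Fix such a user.

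**Regret in good steps.** In a good step, the regret is at most $r(\mathcal R_t,w')-r(\mathcal R_t,w)$. Telescoping the two products, as in [17], bounds this by
$$\sum_{k=1}^K|\phi_k^\top(w'-w)|\prod_{i<k}(1-\phi_i^\top w).$$
This is the conditional expectation of $Y_t=\sum|\phi^\top(w'-w)|$, summed over the items examined in step $t$.

Let $Q_t=\sum\|\phi\|^2_{O_t^{-1}}$, summed over the same items. In a good step, the Cauchy–Schwarz inequality gives $Y_t\le\min\{K,\,2\Gamma\sqrt{KQ_t}\}$. Since $\det O_{t+1}\ge(1+Q_t)\det O_t$, (4) gives $\sum_t\log(1+Q_t)\le Z$. So at most $2Z$ steps have $Q_t>1$, and the remaining $Q_t$ sum to at most $2Z$. Hence
$$G(n,w)\le1+2KZ+2\Gamma\sqrt{2nKZ},$$
which is of the claimed order.

**Running time.** The posterior density is proportional to a product of at most $nK$ affine functions $g_i$, each nonnegative and not identically zero on $\Omega$. The posterior is therefore a marginal of the uniform distribution on the polytope
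$$\{(w,u):\ w\in\Omega,\ 0\le u_i\le g_i(w)/g_i(w_0)\text{ for all }i\},$$
where $w_0$ is the center of $\Omega$.

Rescale $\Omega$ to the unit cube. Nonnegativity gives $g_i\le2g_i(w_0)$ on $\Omega$, and $g_i\ge g_i(w_0)/2$ on the concentric cube of side $1/2$. So the polytope contains a known cube of side $1/2$ and lies in a cube of side $2$. For such a convex body, hit-and-run started at the center of the inner cube reaches total variation error $J^{-2}$ in a number of steps polynomial in the dimension and $\log J$ [11]. The rest of each step consists of $J$ greedy computations. ∎

## 5 Related Work

CascadeHybrid [8] combines linear cascading bandits [17] with the diverse cascade model of Hiranandani et al. [5], from which the factor $\eta$ comes. Later work reduced the dependence on $K$ in linear cascading bandits through variance-aware confidence bounds [10, 15]. Those results improve the rate against an exact or a scaled optimum. Our question is whether the scaling can be dropped when the comparator is the greedy list.

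The closest lower bounds are due to Lin et al. [9], who introduced greedy regret, and Kong et al. [6], who studied it for Thompson sampling. Both have order $\log n/\Delta^2$, where $\Delta$ is a gap between marginal gains. They are exponentially large only when $\Delta$ is exponentially small, which their instances arrange through the choice of the unknown parameter. Tajdini et al. [14] respond to such gaps by weakening the benchmark to an approximately greedy solution. Theorems 1 and 2 concern one algorithm, but need no tuning of the unknown parameter: the benchmark creates the small gap itself, for every user in a box. Theorem 2 also identifies the exact fraction of reward that can be lost.

Lattimore and Szepesvári [7] showed that optimism can miss the best constant in the logarithmic regret of linear bandits. Wang and Chen [16] showed that Thompson sampling can fail with an approximation oracle, a setting in which UCB algorithms keep their scaled guarantees. Our separation goes in the other direction. Gupta and Roughgarden [4] studied families of greedy heuristics whose behavior changes only polynomially often as a parameter varies. The funnel shows that probabilistic coverage lacks this property, already with two topics.

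Several ingredients are borrowed. It is folklore that a convex index prefers extreme points, and Lemma 2 is a quantitative form of this. Lemma 3 is the usual determinant argument [1]. The items $\mathsf T_i$ and $\mathsf W$ follow the classical tight example for greedy maximization [12]. Theorem 3 combines the posterior sampling argument of Russo and Van Roy [13] with the device of keeping the best of several samples, used by Agrawal and Jia [2].

## 6 Conclusion

The guarantee for CascadeHybrid cannot be upgraded to a regret bound against its greedy benchmark that is sublinear in $n$ and polynomial in the problem size, even for typical users. For large $K$, three unknown parameters suffice to keep the algorithm behind for exponentially many steps. With more topics, the loss approaches $1/e$ of the benchmark's clicks. Sampling avoids the failure for most users because it always runs the greedy procedure on the parameters of one possible user.

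Our catalogs rely on item features that are specified to exponential precision, and they say nothing about the short lists in the experiments of [8]. It remains open whether CascadeHybrid matches the benchmark after polynomially many steps when the item features are also randomly perturbed.
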